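# The Price of Loyalty in the Sharing Economy: Exact Bounds and Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

A loyalty program should raise revenue and should keep suppliers from dividing their work between platforms. We ask how much of the first goal must be given up for the second. We use the model of Fang, Huang and Wierman: the renter price is fixed, one pay schedule applies to everyone, and suppliers form $n$ classes with convex costs and ordered marginal costs. Call a schedule *loyal* if no supplier gains by splitting work with a flat-rate rival, whatever the rival's rate. For every vector of class sizes, we determine the exact worst-case ratio of optimal revenue to the best loyal revenue. For $n$ equal classes it is
$$\sum_{k=1}^n\big(\sqrt k-\sqrt{k-1}\big)^2=\tfrac14\ln n+O(1).$$
The best multi-threshold program of Fang et al. is always within a factor $2.15$ of the best loyal schedule. For two classes we find its exact worst-case ratio to the optimum, which is $5/4$ when the classes are equal. The same constants hold when a passive flat-rate rival is present.

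## 1 Introduction

Sharing platforms pay their most active suppliers at better rates. Fang, Huang and Wierman [1] identify two purposes for this practice: it draws out more supply, and it ties suppliers to one platform.

They prove a result about each purpose. A multi-threshold loyalty program (MTLP), whose marginal bonus rises in steps, maximizes revenue among programs with non-decreasing marginal bonus. And, by a theorem in their appendix, an owner who faces a one-threshold program and a flat-rate rival never works for both.

The two purposes conflict. To recruit casual owners, a platform must pay well for the first units shared. It would like to pay less for later units, which only low-cost owners supply. Such a schedule invites an owner to collect the early pay and then move to a rival. This conflict does not appear in [1], because its optimality theorem for heterogeneous owners compares only schedules whose marginal pay never falls.

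*The question of this paper is how much revenue a platform can lose by insisting that its pay schedule never reward splitting.* We call the worst-case ratio the *price of loyalty*.

**Contributions of this paper.** All results concern the model of Section 2, in which costs are convex and classes are ordered by marginal cost.

*First*, we compute the price of loyalty exactly for arbitrary class sizes (Theorem 3.3). Our worst-case markets obey a square-root law: the most active fraction $x$ of the owners provides a fraction $\sqrt x$ of the supply. We also give a finer bound that uses only class sizes and observed sharing levels (Theorem 3.5).

*Second*, we show that MTLPs earn at least $1/2.15$ of the best loyal revenue (Theorem 3.6). With $n$ equal classes their worst-case loss against all programs is therefore $\Theta(\log n)$, and all but a constant factor of it is due to loyalty itself. For two classes we find their exact loss (Theorem 3.7).

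*Third*, we add a passive rival that pays a flat rate $p_b$ below the renter price $q$. The constants do not change. If loyalty is required only against rates up to $\bar p\in[p_b,q)$, the worst case over all markets is exactly $1+\ln\frac{q-p_b}{q-\bar p}$ (Theorem 4.2).

*Finally*, we show that against such a rival an exclusivity clause at most doubles the optimal revenue, and adds at most $1$ to the price of loyalty (Theorem 4.3).

**Related literature.** The platform's commission is a nonlinear tariff in the sense of [2, 3]. Loyal programs correspond to tariffs with non-increasing average price, which can be implemented by all-units discounts. MTLPs correspond to incremental discounts, or menus of two-part tariffs. Maskin and Riley [3] give conditions under which the optimal tariff has quantity discounts. We bound the loss when no such condition is assumed.

The closest comparisons are by Kolay, Shaffer and Ordover [4] and by Wong [5]. The former show that all-units discounts earn more than menus of two-part tariffs with two buyer types. The latter characterizes what incremental discounts, all-units discounts and quantity forcing can implement, and ranks their profits. So it is known that these formats can differ. To our knowledge the worst-case ratios have not been determined. The standard equal-revenue argument, applied to a single fixed fee, gives the upper bound $H_n=1+\frac12+\dots+\frac1n$ for equal classes. Theorem 3.3 improves this by a factor tending to four and matches it from below.

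Bergemann, Cai, Wu and Zabarnyi [6] prove guarantees for two-part tariffs that depend on the elasticity of marginal production cost. Caragiannis, Jiang and Kerentzis [7] bound the loss from linear pricing under regularity and bounded curvature. Our bounds need none of these conditions. Calzolari and Denicolò [8] study exclusive contracts as a screening device.

We borrow three tools: the usual revenue formula for ordered types [2, 3], a standard discounting argument for perturbed preferences (see [9]), and the random scaling of prices of Chawla, Teng and Tzamos [10, Lemma 3.1]. The general theorem of [10] would give $2\ln4\approx2.77$ in place of our $2.15$. We prove everything that we use.

## 2 Model and Preliminaries

We describe a monopolistic market here and add a rival in Section 4. Proofs are collected in the appendix.

### 2.1 Demand and supply

Renters pay a fixed price $q>0$ per unit and absorb all supply. Each owner has one unit of a resource. An owner of class $i\in\{1,\dots,n\}$ has a continuous, concave, non-decreasing self-usage utility $f_i$ on $[0,1]$. Sharing an amount $s$ has opportunity cost and surplus
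$$c_i(s)=f_i(1)-f_i(1-s),\qquad v_i(s)=qs-c_i(s).$$

### 2.2 Heterogeneous suppliers

Class $i$ has size $m_i>0$. Write
$$N_i=m_i+\dots+m_n,\qquad N_{n+1}=0,\qquad \theta_i=N_{i+1}/N_i.$$
As in [1], classes are ordered by marginal cost: each difference $c_i-c_{i+1}$ is non-decreasing. A *market* is any collection of such sizes and costs.

A market is *smooth* if the $c_i$ are continuously differentiable and strictly convex, with $c_i'(0)=0$, $c_i'(1)>q$, and $c_1'>\dots>c_n'$ on $(0,1]$. Smooth markets meet the additional assumptions made in [1].

### 2.3 Platform pay and revenue

The platform knows the market and offers all owners the same *program*. This is a non-decreasing, right-continuous function $W$ on $[0,1]$ with $W(0)=0$. It gives total pay, including any base pay. The platform keeps the *commission* $T(s)=qs-W(s)$.

An owner maximizes $W-c_i=v_i-T$. Ties go to the largest commission, and then to the smallest level. If class $i$ chooses $s_i$, revenue is
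$$R(W)=\sum_i m_iT(s_i).$$
An MTLP is a convex, piecewise linear program with at most $n$ kinks. We write $R_{\rm OPT}$ for the supremum of revenue over all programs, and $R_{\rm MTLP}$ for the supremum over MTLPs.

## 3 Loyalty in a Monopolistic Market

We first identify the programs that never reward splitting, then compute their price, and then compare them with MTLPs.

### 3.1 Loyal programs

**Definition 3.1.** A program $W$ is **loyal against the rate $p\ge0$** if
$$W(t)+p(s-t)\le\max\{W(s),\,ps\}\qquad\text{for all }0\le t\le s\le1.\tag{1}$$
It is **loyal** if this holds for every $p\ge0$. The supremum of revenue over loyal programs is $R_{\rm LOY}$.

Condition (1) says that an owner who shares $s$ in total does best by giving all of it to one platform.

A *retroactive ladder* pays nothing below its first threshold. Once a threshold is reached, it pays a higher rate on all units shared, including earlier ones.

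**Proposition 3.2.**
1. *A program is loyal if and only if its average pay $W(s)/s$ is non-decreasing on $(0,1]$. In particular, every MTLP is loyal.*
2. *No owner gains by splitting between two loyal programs.*
3. *For every loyal program, some retroactive ladder with at most $n$ thresholds earns at least as much.*

Loyal programs are thus the star-shaped functions of [11]. Part 3 is an implementability statement of the kind studied in [5].

### 3.2 The price of loyalty

The following is our main result.

**Theorem 3.3.** *In every market,*
$$R_{\rm OPT}\le\Gamma\,R_{\rm LOY},\qquad\text{where}\quad\Gamma=1+\sum_{i=1}^{n-1}\frac{1-\sqrt{\theta_i}}{1+\sqrt{\theta_i}}.$$
*For every vector of class sizes, some market has $R_{\rm OPT}/R_{\rm LOY}=\Gamma$, and smooth markets come arbitrarily close.*

The optimal commission is assembled from pieces of the classes' surplus curves, *shifted* so that they join. Our proof joins the same pieces by *rescaling* them. Each piece then keeps a non-increasing average, so the result is loyal. Starting the construction at each class gives at most $n$ loyal programs, and the best of them meets the bound.

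**Corollary 3.4.** *For $n$ equal classes,*
$$\Gamma=\sum_{k=1}^n(\sqrt k-\sqrt{k-1})^2=\tfrac14\ln n+O(1).$$
*For arbitrary sizes, $\Gamma\le\min\{n,\ 1+\frac14\ln(N_1/N_n)\}$.*

A platform that already runs a program can obtain a better bound from what its owners do. For levels $s_1\le\dots\le s_n$ with $s_n>0$, define
$$S_i=\sum_{j\ge i}m_js_j,\qquad \tau_i=\frac{S_{i+1}}{S_i},\qquad g(\theta,\tau)=\frac{(1-\tau)(1-\theta/\tau)}{1-\theta}.$$
Here $\tau_i\in[\theta_i,1]$ for $i<n$. It measures how concentrated supply is above class $i$.

**Theorem 3.5.** *If a program $W$ induces levels $s_1\le\dots\le s_n$ with $s_n>0$, then*
$$R(W)\le\Big[1+\sum_{i=1}^{n-1}g\big(\theta_i,\min\{\tau_i,\sqrt{\theta_i}\}\big)\Big]R_{\rm LOY}.\tag{2}$$
*For any sizes and levels with $\tau_i\le\sqrt{\theta_i}$ for all $i<n$, some market and some program inducing these levels attain equality with positive revenue.*

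The bracket equals $\Gamma$ when $S_i$ is proportional to $\sqrt{N_i}$. This is the square-root law mentioned in the introduction.

### 3.3 Multi-threshold programs

An MTLP raises the rate only on further units, so it is less flexible than a retroactive ladder. This costs at most a constant factor.

**Theorem 3.6.** *In every market,*
$$R_{\rm MTLP}\le R_{\rm LOY}\le\rho\,R_{\rm MTLP},\qquad\text{where}\quad\rho=\frac{1+3\ln3}{2}<2.15.$$
*Hence, for given class sizes, the supremum of $R_{\rm OPT}/R_{\rm MTLP}$ lies between $\Gamma$ and $\rho\Gamma$.*

Thus the restriction to non-decreasing marginal bonuses in [1, Theorem 3.6] can cost an unbounded factor.

The competitive analysis in [1] uses two classes. In that case the loss can be found exactly.

**Theorem 3.7.** *Let $n=2$, and let $\theta=m_2/(m_1+m_2)$ be the share of low-cost owners. Then*
$$R_{\rm OPT}\le\Big[1+(1-\theta)\,\theta^{\theta/(1-\theta)}\Big]R_{\rm MTLP}.$$
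*For every $\theta$, some market attains this ratio, and smooth markets come arbitrarily close.*

With two equal classes, the best MTLP guarantees exactly $4/5$ of optimal revenue. The best retroactive ladder guarantees exactly $(2+\sqrt2)/4\approx0.854$.

## 4 Loyalty in a Competitive Market

Now let a rival pay a fixed rate $p_b\in[0,q)$ for any amount of sharing. Owners may use both platforms, and the rival does not react. All revenues in this section are computed with the rival present.

### 4.1 A rival without a loyalty program

**Proposition 4.1.** *The rival's presence is equivalent to replacing each marginal cost $c_i'$ by $\max\{c_i',p_b\}$. For every $p_b<q$, the bounds of Section 3 hold with the same constants, and those stated to be attained are still attained.*

Full loyalty protects against every rate the rival might adopt. A platform may know that this rate will not exceed some $\bar p$. Let $R_{\bar p}$ be the supremum of revenue over programs that are loyal against all $p\le\bar p$.

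**Theorem 4.2.** *If $p_b\le\bar p<q$, then*
$$R_{\rm OPT}\le\Big(1+\ln\frac{q-p_b}{q-\bar p}\Big)R_{\bar p}.$$
*No smaller factor is valid for all numbers and sizes of classes.*

Taking $\bar p=p_b$ shows that loyalty against the current rate is free. The cost comes from guarding against higher rates. It can be large only if those rates leave a much smaller margin than the current one.

### 4.2 Exclusive contracts

The sign-up bonus of [1] prevents splitting by forbidding it. More generally, an *exclusive contract* is a program plus a non-negative sign-up bonus, open only to owners who give up the rival. An owner signs if this is at least as good as working for the rival alone. Let $R_{\rm EXC}$ be the supremum of revenue over exclusive contracts.

**Theorem 4.3.** *In every market with a flat-rate rival,*
$$R_{\rm EXC}\le2R_{\rm OPT}\qquad\text{and}\qquad R_{\rm EXC}\le(\Gamma+1)R_{\rm LOY}.$$
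*The factor $2$ is best possible over all markets and rival rates. The factor $\Gamma+1$ cannot be replaced by anything below $\Gamma$.*

## 5 Case Study

We illustrate the bounds on constructed examples. No platform data are used.

**What does a worst-case market look like?** Let $q=12$. There are 24 casual owners, whose marginal cost is $10$ up to $s=1/6$ and $12$ beyond. There is one active owner, whose marginal cost is $2$.

Paying $10$ per unit for the first sixth and $2$ per unit afterwards earns $50/3$. A loyal program that recruits the casual owners must also pay the active owner at least $10$ per unit, so it earns at most $10$. One that gives them up also earns at most $10$. The ratio is $5/3$, which is $\Gamma$ for $\theta_1=1/25$.

**How fast does the guarantee fall?** The table gives the guaranteed share of optimal revenue for $n$ equal classes.

| $n$ | 2 | 3 | 5 | 10 | 100 |
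|---|---|---|---|---|---|
| Exact guarantee $1/\Gamma$ | 85.4% | 78.6% | 71.4% | 63.6% | 46.5% |
| Fixed-fee bound $1/H_n$ | 66.7% | 54.5% | 43.8% | 34.1% | 19.3% |

**Do many classes always make loyalty expensive?** No. Suppose that the classes are equal and a program induces $s_i=i/n$. Then
$$g(\theta_i,\tau_i)=\frac{2i}{(n+i)(n+i+1)},$$
and $\tau_i\le\sqrt{\theta_i}$ holds from $i=n/3+O(1)$ onward. As $n\to\infty$, the bracket in (2) tends to
$$1+\tfrac14\ln\tfrac32+\int_{1/3}^1\frac{2x}{(1+x)^2}\,dx=\tfrac12+\tfrac94\ln\tfrac32\approx1.412.$$
So for all large $n$, some loyal program keeps at least 70% of that program's revenue.

## 6 Conclusion

For ordered classes of owners, we have found the exact worst-case cost of a pay schedule that never rewards splitting. The cost grows only logarithmically with the number of equal classes. It stays bounded if activity is evenly spread or if rival rates stay away from the renter price.

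We have not determined the exact loss of MTLPs for three or more classes, and we do not claim that $2.15$ is tight. Owners whose marginal costs cross, and rivals that respond strategically, are also outside our results.

## 7 Appendix: Proofs

### 7.1 Auxiliary lemmas

We often describe a program by its commission, and say that an owner *pays* $T(s)$. Choices are well defined: $v_i-T$ is upper semicontinuous, its maximizers form a compact set, and on that set $T$ differs from $v_i$ by a constant.

Put $w_i(s)=\max_{t\le s}v_i(t)$. This function is concave and non-decreasing, with $w_i(0)=0$ and $w_i'=\max\{v_i',0\}$. Almost everywhere,
$$0\le w_1'\le\dots\le w_n'\le q.$$
Call a commission *admissible* if it is Lipschitz with $T(0)=0$ and $0\le T'\le q$. It then defines a program under which every owner pays a non-negative amount.

**Lemma 7.1.** *If $T$ is admissible and $t$ maximizes $w_j-T$ on $[0,t]$, then class $j$ pays at least $T(t)$.*

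*Proof.* The function $w_j-T$ has a global maximizer $t'\ge t$. Choose $t''\le t'$ with $v_j(t'')=w_j(t')$. Then
$$v_j(t'')-T(t'')\ge w_j(t')-T(t')\ge\max(v_j-T).$$
Both inequalities must be equalities. So $t''$ is a best response and $T(t'')=T(t')\ge T(t)$. ∎

For $\mathbf s=(s_1,\dots,s_n)$ with $0=s_0\le s_1\le\dots\le s_n\le1$, define
$$d_i=w_i(s_i)-w_i(s_{i-1}),\qquad G(\mathbf s)=\sum_iN_id_i.$$
Let $T_{\mathbf s}$ be the admissible commission with slope $w_i'$ on $(s_{i-1},s_i)$ and slope $0$ beyond $s_n$.

**Lemma 7.2.** *Every program induces non-decreasing levels $\mathbf s$ and earns at most $G(\mathbf s)$. For every non-decreasing $\mathbf s$, the commission $T_{\mathbf s}$ earns at least $G(\mathbf s)$. Hence $R_{\rm OPT}=\max G$.*

*Proof.* Suppose $i<j$ and $s_j<s_i$. Since $v_j-v_i$ is non-decreasing, both levels are best responses for both classes. This contradicts the common tie-breaking rule.

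Optimality of $s_i$ gives
$$T(s_i)-T(s_{i-1})\le v_i(s_i)-v_i(s_{i-1})\le d_i.$$
Multiplying by $N_i$ and summing gives $R\le G(\mathbf s)$.

Finally, $w_j-T_{\mathbf s}$ is non-decreasing on $[0,s_j]$. By Lemma 7.1, class $j$ pays at least $d_1+\dots+d_j$ under $T_{\mathbf s}$. ∎

**Lemma 7.3.** *For fixed class sizes, $R_{\rm OPT}$, $R_{\rm LOY}$ and $R_{\rm MTLP}$ are continuous under uniform convergence of costs. Smooth markets are dense.*

*Proof.* Suppose $|v_i-\tilde v_i|\le\varepsilon<1$ for all $i$, and put $\delta=\sqrt\varepsilon$. Let $s$ be the choice of $v_i$ under $T$, and let $\tilde s$ be the choice of $\tilde v_i$ under $(1-\delta)T$. Adding the two optimality inequalities gives
$$\delta\,\big(T(\tilde s)-T(s)\big)\ge-2\varepsilon.$$
So revenue $R$ in one market yields at least $(1-\delta)(R-2\delta N_1)$ in the other. The new pay $(1-\delta)W+\delta qs$ remains an MTLP if $W$ is one, and remains loyal by Proposition 3.2. Revenues are at most $qN_1$, so continuity follows.

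For density, cap each $c_i'$ at some $M>q$, set it to $M$ on $[1-h,1]$, and extend it by zero to the left of $0$. Average the result over $[s-h,s]$ and add $h(n+1-i)s$. These are the marginal costs of a smooth market. They converge to $c_i'$ in $L^1$ as $h\to0$ and then $M\to\infty$. ∎

**Lemma 7.4.** *A concave admissible commission earns at most $R_{\rm MTLP}$.*

*Proof.* Its pay $W$ is convex and Lipschitz. Take the maximum of $0$ and supporting lines to $W$ at the $n$ chosen levels, with slopes in $[0,q]$. This is an MTLP that lies below $W$ and agrees with it at those levels. They therefore remain best responses. ∎

### 7.2 Proof of Proposition 3.2

Suppose $W_a$ and $W_b$ have non-decreasing averages. For $0\le t\le s$ with $s>0$,
$$W_a(t)+W_b(s-t)\le\frac ts\,W_a(s)+\frac{s-t}s\,W_b(s)\le\max\{W_a(s),W_b(s)\}.$$
Taking $W_b(s)=ps$ gives (1). Conversely, if $W(t)/t>W(s)/s$ for some $0<t<s$, then (1) fails at $p=W(s)/s$. This proves parts 1 and 2.

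For part 3, let $W$ be loyal with chosen levels $s_i$. Define
$$\widetilde W(s)=s\cdot\max\{W(s_i)/s_i:\ 0<s_i\le s\},$$
where an empty maximum is zero. This retroactive ladder lies below $W$ and agrees with it at each $s_i$. So each $s_i$ remains a best response. ∎

### 7.3 Proof of Theorems 3.3 and 3.5 and Corollary 3.4

The proof has four steps.

**Step (i): An identity.** Let $E_r,\dots,E_n>0$, put $E_{r-1}=0$, and let $Z_k=\sum_{j\ge k}m_jE_j$. Summation by parts gives
$$\sum_{k=r}^n\frac{N_k(E_k-E_{k-1})}{Z_k}
=1+\sum_{k=r}^{n-1}E_k\Big(\frac{N_k}{Z_k}-\frac{N_{k+1}}{Z_{k+1}}\Big)
=1+\sum_{k=r}^{n-1}g\Big(\theta_k,\frac{Z_{k+1}}{Z_k}\Big).\tag{3}$$
The second equality uses $E_k=(Z_k-Z_{k+1})/(N_k(1-\theta_k))$.

We can write $g(\theta,\tau)=(1+\theta-\tau-\theta/\tau)/(1-\theta)$. So $g(\theta,\cdot)$ increases up to $\sqrt\theta$ and decreases afterwards. It is non-negative on $[\theta,1]$, and its maximum is
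$$g(\theta,\sqrt\theta)=\frac{1-\sqrt\theta}{1+\sqrt\theta}.\tag{4}$$

**Step (ii): Construct the loyal programs.** Let $W$ induce $\mathbf s$. If $w_i(s_i)=0$ for all $i$, then $R(W)\le0$ by Lemma 7.2, and there is nothing to prove. Otherwise let $r$ be the first index with $w_r(s_r)>0$. Define
$$\lambda_r=1,\qquad\lambda_i=\lambda_{i-1}\frac{w_i(s_{i-1})}{w_{i-1}(s_{i-1})}\quad(i>r),\qquad E_i=\frac{w_i(s_i)}{\lambda_i}\quad(i\ge r),$$
and put $E_{r-1}=0$. The values $w_{i-1}(s_{i-1})$ are at least $w_r(s_r)>0$, and the $\lambda_i$ are non-decreasing. For $i>r$ we have $E_{i-1}=w_i(s_{i-1})/\lambda_i$. Therefore
$$0\le d_i\le\lambda_i(E_i-E_{i-1})\quad(i\ge r),\qquad d_i=0\quad(i<r).\tag{5}$$

For each $k\ge r$, define
$$T_k(s)=\begin{cases}w_k(s),&0\le s\le s_k,\\[2pt] (\lambda_k/\lambda_i)\,w_i(s),&s_{i-1}\le s\le s_i,\ \ i>k,\\[2pt] \lambda_kE_n,&s\ge s_n.\end{cases}$$
The pieces agree at their endpoints, and $\lambda_k/\lambda_i\le1$, so $T_k$ is admissible. On each piece $T_k(s)/s$ is non-increasing, because $w_i$ is concave and vanishes at $0$. By continuity this holds on $(0,1]$, so the program is loyal.

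For $j\ge k$, we have $T_k'\le w_j'$ almost everywhere on $[0,s_j]$. By Lemma 7.1, class $j$ pays at least $T_k(s_j)=\lambda_kE_j$. Hence
$$\lambda_kZ_k\le R_{\rm LOY}\qquad(k\ge r).\tag{6}$$

**Step (iii): Derive the upper bounds.** Combining Lemma 7.2, (5), (6) and (3),
$$R(W)\le\sum_{k=r}^nN_k\lambda_k(E_k-E_{k-1})\le\Big[1+\sum_{k=r}^{n-1}g\Big(\theta_k,\frac{Z_{k+1}}{Z_k}\Big)\Big]R_{\rm LOY}.$$
By (4) the bracket is at most $\Gamma$. This proves the inequality in Theorem 3.3.

Since $T_r$ has non-increasing average and $T_r(s_j)=E_j$, we have $E_j/E_k\le s_j/s_k$ for $j\ge k\ge r$. Thus
$$\frac{Z_{k+1}}{m_kE_k}\le\frac{S_{k+1}}{m_ks_k},$$
which is equivalent to $Z_{k+1}/Z_k\le\tau_k$. By Step (i), the $k$th term is at most $g(\theta_k,\min\{\tau_k,\sqrt{\theta_k}\})$. The terms of (2) with $k<r$ are non-negative, so (2) follows.

**Step (iv): Construct the worst-case markets.** Fix $0<s_1\le\dots\le s_n\le1$ and $0<\nu\le qS_n$. Put
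$$y_i=\nu/S_i,\qquad v_i(s)=y_i\min\{s,s_i\}.\tag{7}$$
The marginal cost of class $i$ is $q-y_i\ge0$ below $s_i$ and $q$ above it. Both $y_i$ and $s_i$ are non-decreasing in $i$, so this is a market.

Under $T_{\mathbf s}$, the tie-breaking rule makes class $i$ choose $s_i$. By (3) with $E_i=s_i$, revenue is
$$G(\mathbf s)=\nu\Big[1+\sum_{i=1}^{n-1}g(\theta_i,\tau_i)\Big].\tag{8}$$

*We claim that a program loyal against all $p\le q-y_1$ earns at most $\nu$.* If nobody shares, this is clear. Otherwise let $k$ be the first class that chooses a positive level $t$. Participation gives $T(t)\le y_k\min\{t,s_k\}$.

For $0\le p<q-y_k$ we have $W(t)>pt$, so (1) forces $W(s)>ps$ for all $s\ge t$. Hence $T(s)\le y_ks$ for all $s\ge t$. If $y_k=q$, this inequality holds trivially.

A class $j\ge k$ obtains its maximal surplus at the level $\max\{t,s_j\}$. It therefore pays at most
$$T(\max\{t,s_j\})\le y_ks_j.$$
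When $t>s_j$, this last inequality follows from $T(t)\le y_ks_k$. Total revenue is at most $y_kS_k=\nu$, proving the claim.

If all $\tau_i\le\sqrt{\theta_i}$, then $s_1>0$, and the claim and (8) give equality in (2). For Theorem 3.3, choose
$$s_i=\frac{\sqrt{N_n}}{\sqrt{N_i}+\sqrt{N_{i+1}}}.$$
These levels increase to $s_n=1$. They give $S_i=\sqrt{N_nN_i}$ and $\tau_i=\sqrt{\theta_i}$, so the ratio is $\Gamma$. Lemma 7.3 supplies the smooth markets.

For the corollary, (4) equals $\tanh(\frac14\ln\frac1\theta)$, which is at most $\min\{1,\frac14\ln\frac1\theta\}$. At $\theta=(k-1)/k$ it equals $(\sqrt k-\sqrt{k-1})^2=\frac1{4k}+O(k^{-2})$. ∎

### 7.4 Proof of Theorem 3.6

The first inequality follows from Proposition 3.2. For the second, fix a loyal program with commission $T$ and levels $\mathbf s$.

**Step (i): Replace $T$ by an admissible commission.** Define a continuous function $A$ successively by $A(0)=0$ and
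$$A'=\min\{\eta_j,w_j'\}\ \text{ on }(s_{j-1},s_j),\qquad\eta_j=A(s_{j-1})/s_{j-1}.$$
Take $\eta_j=q$ if $s_{j-1}=0$, and keep $A$ constant beyond $s_n$. Then $A$ is admissible, and $w_j-A$ is non-decreasing on $[0,s_j]$.

Each piece of $A$, extended to the origin by the ray of slope $\eta_j$, is concave. Hence $A(s)/s$ is non-increasing.

We show by induction that $A(s_j)\ge T(s_j)$. Since $w_j'$ is non-increasing, there is a $t\in[s_{j-1},s_j]$ with
$$A(s_j)=\eta_jt+w_j(s_j)-w_j(t).$$
Loyalty and the induction hypothesis give $T(t)\le\eta_jt$. If $s_{j-1}=0$, this follows instead from $W\ge0$. Optimality of $s_j$ gives $T(s_j)-T(t)\le w_j(s_j)-w_j(t)$. Adding the two inequalities completes the induction.

**Step (ii): Take the concave majorant.** Let $\hat A$ be the least concave majorant of $A$. It is admissible, since $A\le\hat A\le\min\{qs,A(1)\}$. Let $a_j$ be the last point of $[0,s_j]$ where $\hat A=A$. Then
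$$\hat A(s_j)\le A(a_j)+A(s_j).\tag{9}$$
This is clear if $a_j=s_j$. Otherwise $\hat A$ is affine from $a_j$ to the next contact point $b>s_j$. Its slope there is at most $A(b)/b\le A(s_j)/s_j$, which gives (9).

On $[0,a_j]$ we have $w_j-\hat A\le w_j-A\le w_j(a_j)-\hat A(a_j)$. Lemmas 7.1 and 7.4 therefore give
$$\sum_jm_jA(a_j)\le R_{\rm MTLP}.\tag{10}$$

**Step (iii): Scale the majorant, following [10].** For $\alpha\in[\frac13,1]$, let
$$U_j(\alpha)=\max_{s\le s_j}\big(w_j(s)-\alpha\hat A(s)\big).$$
This function is convex and Lipschitz. Wherever it is differentiable, $U_j'(\alpha)=-\hat A(t)$ for a maximizer $t$. Lemmas 7.1 and 7.4, applied to $\alpha\hat A$, give $-\alpha\sum_jm_jU_j'(\alpha)\le R_{\rm MTLP}$ almost everywhere. Dividing by $\alpha$ and integrating,
$$\sum_jm_j\big(U_j(\tfrac13)-U_j(1)\big)\le R_{\rm MTLP}\ln3.$$

By Step (i), $U_j(1)\le w_j(s_j)-A(s_j)$. By (9), $U_j(\frac13)\ge w_j(s_j)-\frac13A(a_j)-\frac13A(s_j)$. With (10), these give
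$$\tfrac23\sum_jm_jA(s_j)\le\big(\ln3+\tfrac13\big)R_{\rm MTLP}.$$
Since $A(s_j)\ge T(s_j)$, we obtain $R_{\rm LOY}\le\rho R_{\rm MTLP}$. The last assertion follows from Theorem 3.3. ∎

### 7.5 Proof of Theorem 3.7

Normalize $m_2=\theta$ and $m_1=\sigma=1-\theta$, and write $L=R_{\rm MTLP}$. By Lemma 7.3, it suffices to prove the upper bound for smooth markets.

**Step (i): Construct a family of MTLPs.** For $\eta\in[0,q]$, let
$$u_i(\eta)=\max_s\big(v_i(s)-\eta s\big)=\max_s\big(w_i(s)-\eta s\big).$$
Let $z_i(\eta)$ be the unique maximizer of $v_i(s)-\eta s$. Each $u_i$ is convex and continuously differentiable, with $u_i'=-z_i$. Also $z_1\le z_2$ and $0\le u_1\le u_2$.

Consider the concave admissible commission
$$\min\big\{qs,\ \ u_1(\eta)+\eta s,\ \ u_1(\eta)+u_2(0)-u_2(\eta)\big\}.$$
On these three lines, the best utilities of class 1 are $0$, $0$ and $\int_0^\eta(z_1-z_2)\le0$. Those of class 2 are $0$ on the first line and $u_2(\eta)-u_1(\eta)\ge0$ on each of the other two. So class 1 has a best response on the second line, and class 2 has one on the third. Hence
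$$L\ge u_1(\eta)+\sigma\eta z_1(\eta)+\theta\big(u_2(0)-u_2(\eta)\big).\tag{11}$$

**Step (ii): Compare with the optimum.** Let $\mathbf s$ maximize $G$. Put
$$Y=w_2'(s_1),\qquad K=\theta\big(u_2(0)-u_2(Y)\big),\qquad h(t)=u_1(tY).$$
We have $w_2(s_1)=u_2(Y)+Ys_1$, $w_2(s_2)\le u_2(0)$ and $w_1(s_1)\le h(\theta)+\theta Ys_1$. Thus
$$R_{\rm OPT}\le h(\theta)+K.$$
By (11) and the convexity of $u_2$,
$$L\ge h(t)-\sigma th'(t)+Kt\qquad(0\le t\le1).$$

Put $\phi(t)=h(t)+Kt/\theta-L$. The last inequality says $\phi\le\sigma t\phi'$, so $t^{-1/\sigma}\phi(t)$ is non-decreasing on $(0,1]$. At $t=1$ it also gives $h(1)+K\le L$. Since $h(1)\ge0$, we get $\phi(1)\le L/\theta-L=\sigma L/\theta$. Therefore
$$R_{\rm OPT}-L\le\phi(\theta)\le\theta^{1/\sigma}\phi(1)\le\sigma\,\theta^{\theta/\sigma}L.$$

**Step (iii): Show that the bound is attained.** Take
$$v_2(s)=qs,\qquad v_1(s)=\theta q\big(1-(1-s)^{1/\theta}\big).$$
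The levels $s_1=1-\theta^{\theta/\sigma}$ and $s_2=1$ give $G=\theta q(1+\sigma\theta^{\theta/\sigma})$.

Let an MTLP induce levels $t_1\le t_2$. If $t_1=0$, it earns at most $\theta q$. Otherwise $T(t_1)\le v_1(t_1)$, and the left slope of $T$ at $t_1$ is at most $v_1'(t_1)$. Since $T$ is concave and $v_1'\ge0$, revenue is at most
$$v_1(t_1)+\theta(1-t_1)v_1'(t_1)=\theta q.$$
So this market attains the bound. Lemma 7.3 supplies the smooth markets. ∎

### 7.6 Proof of Proposition 4.1

Let $o_i=\max_t(p_bt-c_i(t))$, and let $b_i$ be the largest maximizer. An owner who gives $s$ to the platform does best by giving $(b_i-s)^+$ to the rival. The owner's gain over $o_i$ is $W(s)-\tilde c_i(s)$, where
$$\tilde c_i(s)=\begin{cases}p_bs,&s\le b_i,\\ c_i(s)+o_i,&s\ge b_i.\end{cases}$$
Thus $\tilde c_i'=\max\{c_i',p_b\}$ almost everywhere. These costs form a market, so the upper bounds apply.

In each extremal example, multiply every $v_i$ by $(q-p_b)/q$. The revenue calculations scale by the same factor. All marginal costs are now at least $p_b$, so $\tilde c_i=c_i$. ∎

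In the remaining proofs, $v_i$, $w_i$ and $G$ are defined from $\tilde c_i$, and $\Delta=q-p_b$. In particular $w_i'\le\Delta$.

### 7.7 Proof of Theorem 4.2

Put $\eta_0=q-\bar p$, and let $\mathbf s$ maximize $G$. Let $T$ be the admissible commission with slope $\min\{T_{\mathbf s}',\eta_0\}$. Its marginal pay is at least $\bar p$, so it is loyal against every $p\le\bar p$. By Lemma 7.1,
$$\sum_jm_jT(s_j)\le R_{\bar p}.$$

Let $z_j(\eta)$ be the length of the initial interval on which $w_j'>\eta$. The flat commission $\eta s$ is loyal, so Lemma 7.1 gives $\eta\sum_jm_jz_j(\eta)\le R_{\bar p}$ for $\eta\in[\eta_0,\Delta]$. Moreover,
$$T_{\mathbf s}(s_j)-T(s_j)\le\int_0^1(w_j'-\eta_0)^+\,ds=\int_{\eta_0}^{\Delta}z_j(\eta)\,d\eta.$$
Multiplying by $m_j$ and summing gives $G(\mathbf s)\le(1+\ln(\Delta/\eta_0))R_{\bar p}$.

For sharpness we may assume $\eta_0<\Delta$. Take $n\ge2$, $\tau=(\eta_0/\Delta)^{1/(n-1)}$ and $0<\theta<\tau$. Choose $N_i=\theta^{i-n}$ and $S_i=\tau^{i-n}$ for $i\le n$. The corresponding levels are increasing:
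$$s_i=\frac{1-\tau}{1-\theta}\Big(\frac\theta\tau\Big)^{n-i}\quad(i<n),\qquad s_n=1.$$
Use the market (7) with $\nu=\Delta$. Then $y_1=\eta_0$ and $y_n=\Delta$, so the rival leaves the costs unchanged. By (8) and the claim following it,
$$R_{\rm OPT}/R_{\bar p}\ge1+(n-1)\,g(\theta,\tau).$$
As $\theta\to0$, the right side tends to $1+(n-1)(1-\tau)$. As $n\to\infty$, this tends to $1+\ln(\Delta/\eta_0)$. ∎

### 7.8 Proof of Theorem 4.3

**Step (i): Bound each payment.** The levels $b_j$ of Section 7.6 are non-decreasing in $j$. Also
$$v_j(s)\ge qs-c_j(s)-o_j,\qquad\text{with equality for }s\ge b_j.$$
Fix an exclusive contract, and let $T$ be its commission net of the sign-up bonus. The levels $s_j$ of the signing classes are non-decreasing, by the argument in Lemma 7.2. For a class that does not sign, set $s_j=s_{j-1}$.

We show by induction that every signing class satisfies
$$T(s_j)\le d_1+\dots+d_j+\Delta b_j.\tag{12}$$
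If $s_{j-1}\le b_j$, participation gives
$$T(s_j)\le w_j(s_j)=d_j+w_j(s_{j-1})\le d_j+\Delta b_j.$$
If $s_{j-1}>b_j$, then $s_{j-1}=s_i$ for an earlier signing class $i$. Both $s_i$ and $s_j$ exceed $b_j$, so optimality of $s_j$ gives
$$T(s_j)-T(s_i)\le v_j(s_j)-v_j(s_i)\le d_j.$$
Now (12) follows from its instance for $i$, since $b_i\le b_j$.

Summing (12) gives $R_{\rm EXC}\le R_{\rm OPT}+\Delta\sum_jm_jb_j$. By Lemma 7.1, the loyal program $W(s)=p_bs$ earns at least the last term. Thus
$$R_{\rm EXC}\le R_{\rm OPT}+R_{\rm LOY},$$
which implies both inequalities.

**Step (ii): Prove the lower bounds.** Take two classes of sizes $1-\theta$ and $\theta$, with $c_1(s)=(q-\theta\Delta)s$ and $c_2=0$. Then $v_1(s)=\theta\Delta s$ and $v_2(s)=\Delta s$, so $R_{\rm OPT}=\theta\Delta$.

Assume $p_b>0$ and put $t=p_b/(q-\theta\Delta)$. Offer the exclusive contract that pays a total of $p_b$ for any $s\ge t$, and nothing below $t$. Both classes sign. Class 1 chooses $t$, and class 2 chooses $1$. Revenue is $\theta\Delta(1+(1-\theta)t)$. Its ratio to $R_{\rm OPT}$ tends to $2$ as $\theta\to0$ and $p_b/q\to1$.

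Finally, in the scaled extremal market for Theorem 3.3, every $o_i$ is zero and $\tilde c_i=c_i$. The optimal program can then be offered exclusively without changing any choice. Hence $R_{\rm EXC}\ge\Gamma R_{\rm LOY}$ in that market. ∎
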